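# ADVERSARIAL GENERALIZATION OF DEEP GCNS BEYOND STABILITY: TIME-UNIFORM BOUNDS AND THE SHARP COLLAPSE DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The known stability bound for adversarially trained graph convolutional networks (GCNs) under Adam is exponential in training time and doubly exponential in depth. We prove a generalization bound that depends on neither the optimizer nor the training time, and that does not require the maximized loss to be smooth. Consider a GCN with a smooth activation and bounded spectral norms, trained on $n$ examples from a graph with $N$ nodes. At fixed depth, its generalization gap under structural attacks is $O(\sqrt{\log N/n})$ up to logarithms in $n$, at every width and feature dimension. The threat set enters only through a ratio of degrees. The proof covers the network's predictions on all attacked graphs simultaneously, using a multilevel expansion of message passing. Worst-case constructions nearly match the dependence on sample size, graph size, and depth. For a per-layer gain $\rho>1$, the worst-case gap of Adam stops vanishing at depth $(1+o(1))\sqrt{\log n/\log\rho}$, whereas the stability bound fails at depth $O(\log\log n)$. The upper bound extends to residual GCNs, multiclass outputs, and joint attacks on edges and features.

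## 1 INTRODUCTION

An attacker who edits a graph changes every neighborhood average that a GCN computes. The number of possible attacks can be exponential in the number of node pairs, and the worst attack moves with the weights. Stability analysis avoids counting attacks by comparing two training runs. Following this route, Anonymous (2027, Theorem 2) bounds the generalization gap of a $K$-layer GCN after $T$ Adam updates by

$$\frac{2\tilde\mu_{\mathcal W}M_{\rm van}}{\tilde\nu_{\mathcal W}\,n}\big(e^{T\zeta}-1\big),\qquad \zeta=\eta\tilde\nu_{\mathcal W}\big(\varepsilon_0^{-1}+2M_{\rm van}c_T\varepsilon_0^{-2}\big).\tag{1}$$

Here $\eta$ is the learning rate, $\varepsilon_0$ is Adam's denominator offset, and $c_T$ compares its two moments. The constants $\tilde\mu_{\mathcal W},\tilde\nu_{\mathcal W}$ are the assumed Lipschitz and smoothness constants of the maximized loss. The gradient bound $M_{\rm van}$ contains the factor $\tilde d_{\max}^{K/2}$, where $\tilde d_{\max}$ is the largest degree after attack.

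With its prefactor held fixed, (1) is informative only while $T\zeta\lesssim\log n$. Since $\zeta$ can be exponential in $K$, this limits the depth to $O(\log\log n)$, an effect that paper calls stability-bound collapse. The smoothness hypothesis is also restrictive. Take one linear layer with weight $w$, a linear loss, and an isolated node with feature $0$. If the attacker may join it to a node with feature $1$ or to one with feature $-1$, the maximized loss is $|w|/2$.

We therefore ask: **(Q1) Training Time.** Is there a width-independent bound that holds for arbitrarily long training on a nonsmooth adversarial loss? **(Q2) Attack Complexity.** What is the statistical cost of letting an attacker choose the graph? **(Q3) Collapse Depth.** At what depth does generalization itself fail?

**Contributions.**

- **A Cover over All Attacked Graphs.** At fixed depth and degree ratio, the predictions on all attacked graphs have sup-norm entropy of order $t^{-2}\log N$ at scale $t$, up to logarithms in $n$ (Theorem 1).
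- **Time-Uniform Generalization Bounds.** We obtain a bound free of $T,\eta,\varepsilon_0$ and $\tilde\nu_{\mathcal W}$ from a subset of the hypotheses behind (1) (Theorems 2 and 3).
- **Nearly Matching Lower Bound.** The joint dependence on $n,N,K$ is optimal up to a factor $(K\log n)^{O(K)}$ (Theorem 4).
- **Sharp Collapse Depth.** One epoch of Adam overfits just beyond the depth at which the upper bound stops vanishing. This determines the threshold, including its leading constant (Theorem 5 and Corollary 1).

## 2 RELATED WORK

**Stability-based bounds.** The stability analysis of SGD (Hardt et al., 2016) has been extended to GCNs (Verma & Zhang, 2019), their adversarial training (Cao et al., 2025a), and adaptive methods (Nguyen et al., 2022). Anonymous (2027) is the closest work, and we adopt its model and risk. On nonconvex losses with constant learning rates, such recursions accumulate exponentially in time.

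**Capacity bounds under attack.** Wen et al. (2025) bound the transductive complexity of GCNs under norm-bounded additive perturbations. Cao et al. (2025b) cover the perturbation set. General results for $k$ possible corruptions pay for $\log k$ (Attias et al., 2022), which can be of order $N^2$ for graphs. Other bounds allow arbitrary attacks but use norms that can grow with width at fixed spectral norm. Xiao et al. (2024) use entrywise $\ell_1$ norms, and the PAC-Bayesian analyses of Sun & Lin (2024) and Liang et al. (2026) use Frobenius norms. Our bound involves neither these norms nor the number of attacks.

**Spectral norm constraints.** Without attacks, Vardi et al. (2022) show that spectral norms suffice for one hidden layer with certain analytic activations, and for deep networks with power activations. They also show that spectral norms do not suffice for ReLU. We allow any depth and any Lipschitz activation with a Lipschitz derivative. Our lower bounds iterate their observation that taking absolute values of a sign matrix inflates its norm. The subset-indexed attack in Theorem 4 follows ideas from stochastic convex optimization (Feldman, 2016).

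**Proof tools.** Lemma 1 adapts the mistake-bound covers of Littlestone (1988) and Rakhlin et al. (2015) to partially specified functions, in the spirit of Alon et al. (2021). Lemma 2 builds on the use of smoothness with sup-norm covers by Srebro et al. (2010). Antithetic multilevel differences come from Monte Carlo simulation (Giles & Szpruch, 2014), and Syed & Wang (2023) apply them to repeatedly nested expectations. We use them to bound covering numbers over graphs.

## 3 PRELIMINARIES

### 3.1 Model Formulation and Threat Sets

All graphs are simple and undirected, with $N$ nodes. For an adjacency matrix $A$, let $\tilde D=\operatorname{diag}(d_i)$ hold the degrees of $A+I$, and let $g(A)=\tilde D^{-1/2}(A+I)\tilde D^{-1/2}$. Starting from $H^0=X\in\mathbb R^{N\times d_{in}}$, the two architectures compute

$$H^\ell=\sigma\big(g(A)H^{\ell-1}W^{\ell-1}\big)\quad\text{(vanilla)},\qquad H^\ell=\sigma\big(g(A)H^{\ell-1}W^{\ell-1}\big)+H^{\ell-1}\quad\text{(ResGCN)}.$$

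Node $i$ has output $H^K_iV\in\mathbb R^{d_{out}}$, where the readout $V$ may be fixed or trained. The widths are arbitrary.

A threat set $\Delta$ is any nonempty set of pairs $(A',X')$. It is *structural* if $X'=X$ throughout. The spectral ball $\Delta_A=\{A':\|g(A')-g(A)\|_2\le\varepsilon_A\}$ used for (1) is one example. Put

$$\Lambda=\log(2N)\ \text{ for structural }\Delta,\qquad \Lambda=\log(2N)+d_{in}\ \text{ otherwise}.$$

Let $\kappa$ be the largest value of $\sqrt{d_i/d_j}$ over graphs in $\Delta$ and nodes $i,j$ in a common component. Then $1\le\kappa\le\tilde d_{\max}^{1/2}$. We write $\mathcal X=\Delta\times[N]$ for the set of attacked inputs, and $o_{\mathcal W}(\xi)$ for the output at $\xi\in\mathcal X$ under parameters $\mathcal W$.

### 3.2 Adversarial Risk and Optimization Dynamics

The sample $S$ consists of $n\ge2$ independent examples $z=(i,y)$ from a distribution on labeled nodes. The adversarial loss is

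$$\widetilde{\mathcal L}(\mathcal W,z)=\sup_{(A',X')\in\Delta}\mathcal L\big(o_{\mathcal W}(A',X',i),y\big),$$

which we take to be integrable. Let $G_S(\mathcal W)$ be its population mean minus its sample mean. For an algorithm $\mathcal A$ and any fixed admissible $\mathcal W^\circ$, define

$$\mathrm{Gengap}=|\mathbb E_{S,\mathcal A}G_S(\mathcal A_S)|,\qquad \mathrm{Dev}=\mathbb E_S\sup_{\mathcal W}|G_S(\mathcal W)-G_S(\mathcal W^\circ)|.$$

The supremum runs over the admissible parameters of Assumption 2. Since $\mathbb E G_S(\mathcal W^\circ)=0$, every algorithm with admissible output satisfies $\mathrm{Gengap}\le\mathrm{Dev}$.

Adam draws a uniform training index at step $t$ and computes the gradient $\mathbf g_t$ of that example's loss. With $m_0=v_0=0$, it updates each coordinate by

$$m_t=\beta_1m_{t-1}+(1-\beta_1)\mathbf g_t,\quad v_t=\beta_2v_{t-1}+(1-\beta_2)\mathbf g_t^2,\quad \mathcal W_t=\mathcal W_{t-1}-\eta\frac{m_t/(1-\beta_1^t)}{\sqrt{v_t/(1-\beta_2^t)}+\varepsilon_0}.$$

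### 3.3 Assumptions and Regularity Conditions

**Assumption 1 (Features).** *Every row of every feature matrix in $\Delta$ has Euclidean norm at most $C_x$.*

**Assumption 2 (Weights).** *Admissible parameters satisfy $\|W^\ell\|_2\le C_W$ for all $\ell$, and $\|V\|_2\le1$.*

**Assumption 3 (Activation).** *We have $\sigma(0)=0$ and $|\sigma'|\le\mu_\sigma$, and $\sigma'$ is $\nu_\sigma$-Lipschitz.*

**Assumption 4 (Base Loss).** *On attainable outputs, each $\mathcal L(\cdot,y)$ is $M$-Lipschitz for $\|\cdot\|_\infty$.*

All four follow from the hypotheses of (1). In that setting $d_{out}=1$ and $V=1$, and a final activation precedes an $M_f$-Lipschitz loss. Absorbing this activation into the loss gives $M=M_f\mu_\sigma$.

The per-layer gain is $\rho=\mu_\sigma C_W$ for the vanilla GCN and $\rho=1+\mu_\sigma C_W$ for ResGCN. Because $\|g(A')\|_2=1$, the first is the propagation factor of Anonymous (2027). The architecture enters our bounds through

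$$\Gamma_K=\kappa C_x\prod_{\ell=0}^{K-1}\big(\rho+\kappa\nu_\sigma C_W^2C_x\rho^\ell\big).\tag{2}$$

For $\rho>1$ and fixed positive constants, $\Gamma_K=\rho^{K^2/2+O(K)}$. Throughout, $C$ denotes a universal constant whose value may change.

## 4 ADVERSARIAL GENERALIZATION BOUNDS FOR VANILLA AND RESIDUAL GCNS

Theorem 1 is the covering estimate, and Theorems 2 and 3 turn it into generalization bounds. Theorems 4 and 5 are the worst-case constructions. Appendices A and B prove the upper bounds, and Appendix C proves the lower bounds.

### 4.1 Generalization Bounds for Vanilla GCN

**Theorem 1 (Simultaneous Cover of All Attacked Graphs).** *Let either architecture satisfy Assumptions 1–3, and set $\widehat\Gamma=(C\log n)^{4K+1}\Gamma_K$. For every $t\ge\widehat\Gamma/\sqrt n$, the class $\{o_{\mathcal W}\}$ has a $t$-cover in the norm $\sup_{\xi\in\mathcal X}\|\cdot\|_\infty$ whose log-cardinality is at most*

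$$d_{out}\,\Lambda\,\widehat\Gamma^2/t^2.$$

The proof approximates each prediction by a sum over levels $k=0,\dots,\lceil\log_2n\rceil$. Level $k$ is an average over small sampled computations, each described by about $2^k\log N$ bits. The attacked graph determines only the averaging weights, so it suffices to cover the sampled computations. Smoothness of $\sigma$ makes the squared complexity of level $k$ proportional to $2^{-k}$, which cancels the growth in description length.

**Theorem 2 (Time-Uniform Bound under Structural Attacks).** *Let a scalar-output vanilla GCN satisfy Assumptions 1–4. For every structural threat set and every algorithm with admissible output,*

$$\mathrm{Gengap}\le\mathrm{Dev}\le(C\log n)^{4K+2}\,M\,\Gamma_K\sqrt{\frac{\log(2N)}{n}}.$$

*In particular, this holds in the setting of (1) for all $T,\eta,\beta_1,\beta_2,\varepsilon_0$.*

**Remark 1 (Comparison with the Stability Bound).** When $T\zeta$ is bounded and the maximized loss is smooth, (1) decays as $1/n$ and can be the smaller bound. This regime is narrow: the common choices $\eta=10^{-3}$ and $\varepsilon_0=10^{-8}$ give $\zeta\ge10^5\tilde\nu_{\mathcal W}$. Theorem 2 does not deteriorate as training continues. It also covers full-batch updates, approximate inner maximization, and data-dependent stopping.

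**Remark 2 (Graph Topology).** In (1), the factor $\tilde d_{\max}^{K/2}$ sits inside an exponential. In (2), topology contributes at most $\kappa^{K+1}$, which equals one when the attacked graphs are regular of any degree. For the mean filter $\tilde D^{-1}(A+I)$, the proof applies with $\kappa=1$ even if the attacker may choose among all $2^{\binom N2}$ graphs.

### 4.2 Generalization Bounds for ResGCN and Joint Attacks

The multilevel representation is closed under addition, so identity shortcuts change only the gain $\rho$. Feature attacks change only the description length at the input.

**Theorem 3 (Residual, Multiclass, and Joint-Attack Bound).** *Let either architecture satisfy Assumptions 1–4. For every threat set,*

$$\mathrm{Dev}\le(C\log n)^{4K+2}\,M\,\Gamma_K\sqrt{\frac{d_{out}\Lambda}{n}}.$$

Multiclass cross-entropy satisfies Assumption 4 with $M=2$.

### 4.3 Worst-Case Constructions and the Collapse Depth

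Fix $\rho>1$ and let $K\ge2$. Both constructions use a scalar-output vanilla GCN with $\mu_\sigma=\nu_\sigma=M=\kappa=1$ and $C_W=\rho$. The feature bound $C_x$ depends only on $\rho$. The network has $P_K$ first-layer channels, where

$$(2K^4)^{-K}\rho^{(K-1)(K-2)}\le P_K\le\rho^{K^2}.\tag{3}$$

**Theorem 4 (Joint Lower Bound).** *There is $c=c(\rho)>0$ with the following property. For all $n$ and all $N\ge16P_K^2$, there are a structural attack problem on $N$ nodes and an algorithm with admissible output such that*

$$\mathrm{Gengap}\ge c\,\rho^K\min\Big\{1,\sqrt{P_K\log N/n}\Big\}.$$

*Each attack inserts at most one edge.*

For $n\ge P_K\log N$, Theorems 2 and 4 both have the form $\rho^{K^2/2}\sqrt{\log N/n}$, up to $(K\log n)^{O(K)}$. The next result shows that Adam itself attains the depth dependence.

**Theorem 5 (Overfitting in One Epoch of Adam).** *Let $\beta_1\ge0$ and $\beta_1^2<\beta_2<1$. There is $c=c(\rho,\beta_1,\beta_2)>0$ with the following property. If $n\le cP_K$ and $0<\varepsilon_0\le c/(Kn\rho^{2K})$, then there are a problem, a data-independent initialization, and a learning rate for which $T=n$ Adam updates of all layers give*

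$$\mathrm{Gengap}\ge c\,\rho^K.$$

*The threat set is a spectral ball, the maximized loss is smooth, and all iterates are admissible on every sample path. Thus all hypotheses of (1) hold.*

**Corollary 1 (Sharp Collapse Depth).** *Fix $\rho>1$ and $\delta\in(0,1)$, and let $K^*=\sqrt{\log n/\log\rho}$.*

1. *Hold $\kappa$ and the constants in Assumptions 1–4 fixed, and let $\log N\le n^{o(1)}$. If $K\le(1-\delta)K^*$, every algorithm covered by Theorem 2 has $\mathrm{Gengap}\le n^{-\delta/2+o(1)}$.*
2. *If $K\ge(1+\delta)K^*$ and $n$ is large, Adam has $\mathrm{Gengap}\ge c\rho^K$ on the instance of Theorem 5.*

*Proof.* In the first case, $(C\log n)^{4K+2}=n^{o(1)}$ and $\Gamma_K\le n^{(1-\delta)^2/2+o(1)}$. In the second, (3) gives $\log P_K=(1-o(1))K^2\log\rho$, so eventually $n\le cP_K$. ∎

## 5 CONCLUSION

For smooth GCNs with bounded spectral norms and degree ratios, structural attacks cost a factor $\sqrt{\log N}$ in generalization, up to logarithms in the sample size. The guarantee holds at every width and training time. The doubly logarithmic depth scale of (1) is a feature of the stability recursion. The worst-case gap of Adam collapses at the much larger depth $\sqrt{\log n/\log\rho}$.

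## LIMITATIONS

Like (1), our bounds assume bounded weights and a smooth activation. We have not optimized the powers of $\log n$ and $\kappa$, and $\kappa$ can be large if the attacker creates hubs. Theorem 4 uses a purpose-built learner and a proper subset of a spectral ball. It does not show that Adam pays the factor $\sqrt{\log N}$. Theorem 5 needs a chosen initialization and a small $\varepsilon_0$, and its spectral ball contains only the clean graph. The collapse depth is a worst-case threshold and need not describe a particular benchmark.

## REFERENCES

N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. *FOCS*, 2021.

Anonymous. Adversarial stability of deep GCNs under Adam: Worst-case bounds and residual-path diagnostics. Submitted to *ICLR*, 2027.

I. Attias, A. Kontorovich, and Y. Mansour. Improved generalization bounds for adversarially robust learning. *JMLR*, 2022.

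C. Cao, H. Li, Y. Wang, R. Wu, and H. Chen. Adversarial training for graph convolutional networks: Stability and generalization analysis. *IJCAI*, 2025a.

C. Cao, H. Li, Y. Wang, R. Wu, and H. Chen. Adversarial robust generalization of graph neural networks. *ICML*, 2025b.

V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

M. B. Giles and L. Szpruch. Antithetic multilevel Monte Carlo estimation for multi-dimensional SDEs without Lévy area simulation. *Annals of Applied Probability*, 2014.

M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.

Z. Liang, X. Yi, Q. Wen, and S. Jin. PAC-Bayesian adversarially robust generalization for message passing graph neural networks: A sensitivity analysis. arXiv:2606.06293, 2026.

N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 1988.

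H. Nguyen, H. Pham, S. J. Reddi, and B. Póczos. On the algorithmic stability and generalization of adaptive optimization methods. arXiv:2211.03970, 2022.

A. Rakhlin, K. Sridharan, and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields*, 2015.

N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.

T. Sun and J. Lin. PAC-Bayesian adversarially robust generalization bounds for graph neural network. arXiv:2402.04038, 2024.

Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. *ICML*, 2023.

G. Vardi, O. Shamir, and N. Srebro. The sample complexity of one-hidden-layer neural networks. *NeurIPS*, 2022.

S. Verma and Z.-L. Zhang. Stability and generalization of graph convolutional neural networks. *KDD*, 2019.

W. Wen, H. Li, T. Gong, and H. Chen. Towards generalization bounds of GCNs for adversarially robust node classification. *ICLR*, 2025.

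J. Xiao, R. Sun, Q. Long, and W. J. Su. Bridging the gap: Rademacher complexity in robust and standard generalization. *COLT*, 2024.

## A SEQUENTIAL COMPLEXITY WITH REGULAR SETS

Set $L=\lceil\log_2n\rceil$, $\mu=\mu_\sigma$, and $\nu=\kappa\nu_\sigma$.

A *family* $h$ on a set $\Omega$ consists of maps $h_\theta:\Omega\to\mathbb R^d$ and sets $\Omega_\theta\subseteq\Omega$, indexed by $\theta\in\Theta$. We call $\theta$ *regular* at $\omega$ if $\omega\in\Omega_\theta$. Regular sets let us discard rare sampling failures that depend on the weights.

Let $\epsilon_1,\epsilon_2,\dots$ be independent uniform signs. A sequence is *predictable* if its $t$-th term depends only on $\epsilon_1,\dots,\epsilon_{t-1}$. Define

$$\mathfrak r(h)=\sup_{1\le m\le n}\ \sup_{(\omega_t)\text{ predictable}}\ \frac1{\sqrt m}\,\mathbb E\sup_{\theta\text{ regular at }\omega_1,\dots,\omega_m}\Big\|\sum_{t=1}^m\epsilon_th_\theta(\omega_t)\Big\|_2,$$

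with $\sup\emptyset=0$. Let $|h|$ be the supremum of $\|h_\theta(\omega)\|_2$ over regular pairs. Taking $m=1$ shows that $|h|\le\mathfrak r(h)$. The following properties are immediate.

- Shrinking regular sets, or composing with a fixed map into $\Omega$, does not increase $\mathfrak r$.
- The quantity $\mathfrak r$ is subadditive, where a sum is regular when both summands are.
- Multiplying by a $\theta$-dependent matrix of spectral norm at most $b$ multiplies $\mathfrak r$ by at most $b$.
- The scalar family of coordinates of $h$, indexed by $(\theta,j)$, has complexity at most $\mathfrak r(h)$.

**Lemma 1 (Mistake-Bound Covers).** *Let $h$ be scalar with $\mathfrak r(h)\le R$, and let $\delta>R/\sqrt n$.*

*(i) If $\Omega$ is finite, there are at most $(2|\Omega|+1)^{R^2/\delta^2}$ functions on $\Omega$ such that every $h_\theta$ is within $2\delta$ of one of them on $\Omega_\theta$.*

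*(ii) For each predictable $(\omega_t)_{t\le m}$ with $m\le n$, there are at most $(2n+1)^{R^2/\delta^2}$ predictable real sequences with the following property. For every sign path and every $\theta$ regular along it, one of these sequences is within $2\delta$ of $h_\theta(\omega_t)$ for all $t$.*

*Proof.* For $E\subseteq\Theta$, let $\dim E$ be the largest $m$ for which there are predictable $(\omega_t,c_t)_{t\le m}$ such that every sign path has some $\theta\in E$, regular along it, with $\epsilon_t(h_\theta(\omega_t)-c_t)\ge\delta$ for all $t$. Put $\dim\emptyset=-1$. If $m\le n$, summing and taking expectations gives $m\delta\le R\sqrt m$. This excludes $m=n$, and truncation then excludes $m>n$. Hence $\dim\Theta\le R^2/\delta^2$.

For nonempty $E$ and a point $\omega$, we claim there is a number $\hat y(E,\omega)$ such that both sets

$$E^\pm=\{\theta\in E\text{ regular at }\omega:\ \pm(h_\theta(\omega)-\hat y(E,\omega))\ge2\delta\}$$

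have dimension below $\dim E$. Let $E(c)$ consist of those $\theta\in E$ that are regular at $\omega$ and have $h_\theta(\omega)\ge c$. If no $E(c)$ has full dimension, take $\hat y=0$ and note that $E^\pm\subseteq E(-R)$. Otherwise take $\hat y=\sup\{c:\dim E(c)=\dim E\}-\delta$. Then $E^+$ has smaller dimension and $E(\hat y)$ has full dimension. If $E^-$ also had full dimension, a first step at $\omega$ with threshold $\hat y-\delta$ would witness dimension $\dim E+1$. This proves the claim. Set $\hat y(\emptyset,\cdot)=0$.

For (i), fix $\theta$ and start with $E=\Theta$. While some regular point has error at least $2\delta$, record that point and the sign of the error, and replace $E$ by the corresponding $E^\pm$. The set $E$ always contains $\theta$, so there are at most $R^2/\delta^2$ replacements. The record determines the final function $\hat y(E,\cdot)$, and counting records proves (i).

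For (ii), process the times in order. At time $t$, make replacements until the error at $\omega_t$ is below $2\delta$, recording the time and sign of each. For a fixed record, the resulting prediction at time $t$ depends only on $\omega_1,\dots,\omega_t$. It is therefore predictable. ∎

**Lemma 2 (Coordinatewise Second-Order Maps).** *Let $u,v$ be $\mathbb R^d$-valued families with the same regular sets and $\mathfrak r(u),\mathfrak r(v)\le R$. Let $\psi(a,b)=\chi|a|+|b|$ with $\chi\in\{0,1\}$. Suppose that the $C^1$ functions $\phi_\omega:\mathbb R^2\to\mathbb R$ satisfy*

$$|\phi_\omega|\le\nu\psi^2,\qquad|\partial_a\phi_\omega|,\ |\partial_b\phi_\omega|\le\nu\psi.$$

*Then the family $\phi(u,v)$ obtained by applying $\phi_\omega$ coordinatewise satisfies*

$$\mathfrak r(\phi(u,v))\le CL^{3/2}\nu R\,(\chi|u|+|v|).$$

*Proof.* Fix a predictable $(\omega_t)_{t\le m}$ with $m\le n$. Put $\delta_k=2^{-k}R$, and let $J\ge0$ be the largest integer with $2^J<\sqrt n$. Then $J\le L$ and $\delta_J\le2R/\sqrt n$.

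Consider a sign path, an index $\theta$ regular along it, and a coordinate $j$. Let $a_t,b_t$ be the $j$-th coordinates of $u_\theta(\omega_t),v_\theta(\omega_t)$. Write $\psi_t=\psi(a_t,b_t)$ and $Q=(\sum_t\psi_t^2)^{1/2}$, so that $Q\le2R\sqrt n$.

For $1\le k\le J$, apply Lemma 1(ii) at scale $\delta_k$ to both coordinate families. Replace each approximant $x$ by $\operatorname{sign}(x)(|x|-2\delta_k)_+$. This gives $a_t^k,b_t^k$ within $4\delta_k$ of $a_t,b_t$, with $|a_t^k|\le|a_t|$ and $|b_t^k|\le|b_t|$. The same properties hold for $a_t^0=b_t^0=0$.

We have $\psi\le\psi_t$ on every segment joining two of these points. Hence the increments $x_t^k=\phi_{\omega_t}(a_t^k,b_t^k)-\phi_{\omega_t}(a_t^{k-1},b_t^{k-1})$ and the remainder satisfy

$$|x_t^k|\le24\nu\delta_k\psi_t,\qquad\sum_t|\phi_{\omega_t}(a_t,b_t)-\phi_{\omega_t}(a_t^J,b_t^J)|\le8\nu\delta_J\sqrt m\,Q\le16\nu RQ.$$

On the given path, $x^k$ agrees with a member of a fixed set $\Xi_k$ of predictable sequences, where $\log|\Xi_k|\le C4^kL$.

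For $x\in\Xi_k$ and $1\le i\le L+1$, divide $x$ by $24\nu\delta_k2^iR$. Set the result to zero from the first time its cumulative sum of squares would exceed one. The stopped sequence $\bar x$ is predictable and has $\sum_t\bar x_t^2\le1$, so $\mathbb E\exp(\lambda\sum_t\epsilon_t\bar x_t)\le e^{\lambda^2/2}$ for all $\lambda$. Let $Y_k$ be the maximum of $|\sum_t\epsilon_t\bar x_t|$ over $x$ and $i$. Then

$$\mathbb EY_k\le\sqrt{2\log(2(L+1)|\Xi_k|)}\le C2^k\sqrt L.$$

If $Q>R$, choose $i$ with $Q\le2^iR\le2Q$. No increment sequence is then stopped on the given path. Since $\phi_\omega(0,0)=0$, telescoping gives

$$\Big|\sum_t\epsilon_t\phi_{\omega_t}(a_t,b_t)\Big|\le\nu RQY,\qquad Y:=16+48\sum_{k=1}^J2^{-k}Y_k.\tag{4}$$

If $Q\le R$, the left side is at most $\nu Q^2$, so (4) holds again.

The variable $Y$ does not depend on $(\theta,j)$, and $\mathbb EY\le CL^{3/2}$. The values of $Q^2$, summed over $j$, total at most $m(\chi|u|+|v|)^2$. Square (4), sum over $j$, and take the square root. Taking the supremum over $\theta$ and the expectation finishes the proof. ∎

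## B PROOFS OF THE UPPER BOUNDS

### B.1 Multilevel Expansions

From now on, $\Theta$ is the set of admissible parameters.

**Definition 1 (Expansion).** *Let $F_\theta:\mathcal X\to\mathbb R^d$ satisfy $\|F_\theta(\xi)\|_2\le B$ for all $\theta,\xi$. A $(B,R,D,\alpha,p)$-expansion of $F$ consists of finite sets $\Omega^k$, families $h^k$ on them, and probability measures $\pi^k_\xi$ on them, for $0\le k\le L$. The measures do not depend on $\theta$. For all $k,\theta,\xi$ we require:*

- *(E1) $\log|\Omega^k|\le2^kD$.*
- *(E2) $\|h^k_\theta(\omega)\|_2\le2B2^{-k/2}$ at every $\omega$, and $\mathfrak r(h^k)\le R2^{-k/2}$.*
- *(E3) Under $\pi_\xi^k$, the index $\theta$ is regular with probability at least $1-p$.*
- *(E4) $\|F_\theta(\xi)-\sum_k\mathbb E_{\pi^k_\xi}h^k_\theta\|_2\le\alpha B$.*

**Lemma 3 (Linear Operations).**

*(i) Replacing each $F_\theta(\xi)$ by a convex combination of values $F_\theta(\xi')$, with coefficients independent of $\theta$, preserves all five parameters.*

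*(ii) Multiplying by a $\theta$-dependent matrix of spectral norm at most $b$ multiplies $B$ and $R$ by $b$.*

*(iii) When two functions are added, the parameters $B,R,D,p$ add, and $\alpha$ is the larger of the two values.*

*Proof.* For (i), take the same convex combination of the measures. For (ii), multiply each $h^k$ by the matrix. For (iii), add the families on the product sets and use the product measures. ∎

Part (i) is the reason that the choice of neighbors costs nothing. It remains to pass an expansion through the activation.

For $\xi=(A',X',i)$, let $s(\xi)=\sqrt{d_i/d_*}$, where $d_*$ is the least degree in the component of $i$. The values of $s$ form a set $\mathcal S\subseteq[1,\kappa]$ with $|\mathcal S|\le N^2$. Put $\sigma_s(x)=\sigma(sx)/s$. This function vanishes at zero and is $\mu$-Lipschitz. Its derivative is $\nu$-Lipschitz, and $\sigma_s'(0)=\sigma'(0)$.

Choose an integer $q$ with $C_0L^3\le2^q<2C_0L^3$, and set $p_*=\exp(-2^q/(128(L+1)))$. Then $p_*\le e^{-C_0L^2/256}$ and $q\le\log_2(2C_0)+3L$. A sufficiently large universal $C_0$ therefore ensures

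$$2^q\ge400(L+1),\qquad 28(L+1)\,2^{(q+L+2)L}\,p_*\le n^{-1/2}.\tag{5}$$

**Lemma 4 (Activation).** *Suppose that $F$ has a $(B,R,D,\alpha,p)$-expansion with $\alpha\le1/4$ and $D\ge2\log N$. Then $\xi\mapsto\sigma_{s(\xi)}(F_\theta(\xi))$ has an expansion with parameters*

$$\big(\mu B,\ \ CL^{3/2}(\mu+\nu B)R,\ \ CL^4D,\ \ \alpha+2n^{-1/2},\ \ 2^{q+L+1}p+2p_*\big).$$

*Proof.* **Step 1: estimators.** An *$r$-sample* is an array with $2^{r-k}$ points of $\Omega^k$ for each $k\le\min(r,L)$. It has at most $2^{r+1}$ points, and the set of $r$-samples has log-cardinality at most $(L+1)2^rD$. Given $\xi$, draw the points independently from their respective measures $\pi^k_\xi$.

Let $U^r_\theta$ be the sum over $k\le\min(r,L)$ of the average of $h^k_\theta$ over its $2^{r-k}$ points. Declare $\theta$ regular at the sample when it is regular at all its points. Summing (E2) gives $\|U^r_\theta\|_2\le7B$ everywhere and $\mathfrak r(U^r)\le4R$.

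Fix $\theta$ and $\xi$. Then $U^r$ is a sum of independent vectors whose squared norm bounds total at most $\Sigma^2:=4B^2(L+1)2^{-r}$. Thus $\mathbb E\|U^r-\mathbb EU^r\|_2\le\Sigma$. By the bounded-differences inequality, this norm exceeds $\Sigma+t$ with probability at most $e^{-t^2/(2\Sigma^2)}$. For $r=q+k$, take $t=B2^{-k/2}/4$, which is at least $\Sigma$ by (5). We obtain

$$\Pr\big(\|U^{q+k}-\mathbb EU^{q+k}\|_2>\tfrac12B2^{-k/2}\big)\le p_*.\tag{6}$$

**Step 2: the new families.** The new domain at level $k$ is $\mathcal S\times\{r\text{-samples}\}$ with $r=q+k$. Given $\xi$, the first entry equals $s(\xi)$, and the sample is drawn as above. This proves (E1) with parameter $CL^4D$.

For $k\ge1$, split the $r$-sample into two $(r-1)$-samples and, if $r\le L$, one point of $\Omega^r$. Let $U',U''$ be the estimators from the two halves, and put $U^\pm=(U'\pm U'')/2$. Then $U^r=U^++h^r$, where $h^r=0$ if $r>L$. Define

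$$f^0=\sigma_s(U^q),\qquad f^k=\sigma_s(U^r)-\tfrac12\big(\sigma_s(U')+\sigma_s(U'')\big)\quad(1\le k\le L).$$

The *test* at level $0$ is $\|U^q\|_2\le2B$. The test at level $k\ge1$ is $\|U^-\|_2\le B2^{-k/2}$. Let $\tilde h^k=f^k$ when the test passes, and let $\tilde h^k=0$ otherwise. Declare $\theta$ regular when the test passes and $\theta$ is regular at every point of the sample.

Then $\|\tilde h^0\|_2\le2\mu B$. For $k\ge1$,

$$\|\tilde h^k\|_2\le\mu\big(2B2^{-r/2}+B2^{-k/2}\big)\le2\mu B2^{-k/2}.$$

This is the norm bound in (E2).

**Step 3: failure probability and bias.** By (E2), (E4), and (5),

$$\|\mathbb EU^q\|_2\le B+\alpha B+5B2^{-q/2}\le3B/2.$$

So (6) shows that the level-$0$ test fails with probability at most $p_*$. For $k\ge1$, the estimators $U',U''$ have the same mean. Applying (6) to each shows that the test fails with probability at most $2p_*$. A union bound over the sample points now gives (E3).

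The expectations telescope, so $\sum_k\mathbb Ef^k=\mathbb E\sigma_s(U^{q+L})$. Moreover, $\mathbb EU^{q+L}=\sum_k\mathbb Eh^k$. Step 1 and (E4) therefore give

$$\|\mathbb E\sigma_s(U^{q+L})-\sigma_s(F)\|_2\le\mu B(\alpha+n^{-1/2}).$$

Since $\|f^k\|_2\le14\mu B$, replacing every $f^k$ by $\tilde h^k$ changes the sum of expectations by at most $28(L+1)p_*\mu B\le\mu Bn^{-1/2}$. This proves (E4).

**Step 4: complexity.** Restrict all families to the new regular sets. At level $0$, apply Lemma 2 with $\chi=0$, $u=0$, $v=U^q$, and $\phi(a,b)=\sigma_s(b)-\sigma'(0)b$. Adding back the linear term gives

$$\mathfrak r(\tilde h^0)\le4\mu R+CL^{3/2}\nu BR.$$

At level $k\ge1$, put $\tau=2^{-r/2}$ and $w=h^r/\tau$. Then $|w|\le2B$ and $\mathfrak r(w)\le R$. On the regular sets,

$$\tilde h^k=\tau\sigma'(0)w+\tau\phi_1(U^+,w)+\phi_2(U^+,U^-),$$

where

$$\phi_1(a,b)=\frac{\sigma_s(a+\tau b)-\sigma_s(a)}{\tau}-\sigma'(0)b,\qquad\phi_2(a,b)=\sigma_s(a)-\frac{\sigma_s(a+b)+\sigma_s(a-b)}2.$$

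Both functions vanish when $b=0$. Because $\sigma_s'$ is $\nu$-Lipschitz,

$$|\partial_a\phi_1|\le\nu|b|,\qquad|\partial_b\phi_1|\le\nu(|a|+|b|),\qquad|\partial_a\phi_2|,\ |\partial_b\phi_2|\le\nu|b|.$$

Lemma 2 thus applies to $\phi_1$ with $\chi=1$ and to $\phi_2$ with $\chi=0$. We have $\mathfrak r(U^\pm)\le4R$, $|U^+|\le7B$, $|U^-|\le B2^{-k/2}$, and $\tau\le2^{-k/2}$. Consequently

$$\mathfrak r(\tilde h^k)\le CL^{3/2}(\mu+\nu B)R\,2^{-k/2},$$

which completes (E2). ∎

### B.2 Proof of Theorem 1

Let $F^\ell(\xi)=H_i^\ell/s(\xi)$, computed on the attacked input. The matrix $P=\tilde D^{-1}(A'+I)$ is row-stochastic, and $g(A')_{ij}=P_{ij}\sqrt{d_i/d_j}$. Adjacent nodes have the same $d_*$, so

$$F^\ell(\xi)=\sigma_{s(\xi)}\Big(\sum_jP_{ij}F^{\ell-1}(A',X',j)\,W^{\ell-1}\Big),\tag{7}$$

with the extra summand $F^{\ell-1}(\xi)$ for ResGCN. For the mean filter of Remark 2, (7) holds with $s\equiv1$.

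It follows that $\|F^\ell\|_2\le B_\ell:=C_x\rho^\ell$, so every output has norm at most $\kappa B_K\le\Gamma_K$. If $K>\min\{L,\sqrt n/8\}$, then $2^{4K+1}\ge\sqrt n$. In that case $t\ge\Gamma_K$, and the zero function is a cover. We may therefore assume $K\le\min\{L,\sqrt n/8\}$.

For a structural threat set, let $\Omega^0$ consist of zero and the $N$ feature rows. For a general threat set, let $\Omega^0$ be $2C_x$ times a $1/2$-net of the unit sphere with at most $5^{d_{in}}$ points. The support function of the latter set is at least $C_x$ in every unit direction, so its convex hull contains the ball of radius $C_x$.

In both cases, $F^0(\xi)$ is the mean of a probability measure on $\Omega^0$. Take $h^0(\omega)=\omega$, let the higher levels be zero on one-point domains, and make every point regular. Orthogonality of martingale increments gives $\mathfrak r(h^0)\le2C_x$. Thus $F^0$ has a $(C_x,2C_x,2\Lambda,0,0)$-expansion.

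Apply Lemmas 3 and 4 repeatedly to (7). For both architectures, this yields expansions of $F^\ell$ with

$$R_\ell=CL^{3/2}(\rho+\nu C_W^2B_{\ell-1})R_{\ell-1},\qquad D_\ell=CL^4D_{\ell-1},$$

$$\alpha_\ell=2\ell/\sqrt n,\qquad p_\ell\le2^{q+L+2}p_{\ell-1}+2p_*.$$

The condition $\alpha_\ell\le1/4$ holds throughout. By Lemma 3(ii) and (5), $F^KV$ has an expansion with $B=B_K\le R$ and

$$\kappa R=2(CL^{3/2})^K\Gamma_K,\qquad D=2(CL^4)^K\Lambda,\qquad\alpha\le2L/\sqrt n,\qquad p\le1/\sqrt n.$$

Fix $\delta>R/\sqrt n$. For each level $k$ and each output coordinate, Lemma 1(i) supplies a cover on the regular sets. Its log-cardinality is at most

$$\frac{R^22^{-k}}{\delta^2}\big(2^kD+\log3\big)\le\frac{2R^2D}{\delta^2}.$$

Clip its members to $[-2B,2B]$, which does not increase their errors. For each $\theta$, the selected member has $\pi_\xi^k$-mean within $2\delta+4Bp$ of the corresponding coordinate of $\mathbb E_{\pi_\xi^k}h^k_\theta$. This holds simultaneously for every $\xi$.

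Sum these means over $k$ and multiply by $s(\xi)$. Since the measures do not depend on $\theta$, the resulting function is determined by the selected cover members. It approximates $o_\theta$ uniformly within

$$\kappa\big[(L+1)(2\delta+4Bp)+\alpha B\big]\le14\kappa L\delta.$$

The set of all such functions has log-cardinality at most $2d_{out}(L+1)R^2D/\delta^2$. Take $\delta=t/(14\kappa L)$, which exceeds $R/\sqrt n$ when the constant in $\widehat\Gamma$ is large enough. The log-cardinality is then at most $(CL)^{7K+3}d_{out}\Lambda\Gamma_K^2/t^2$. Since $7K+3\le2(4K+1)$, the theorem follows. ∎

### B.3 Proof of Theorems 2 and 3

Doubling the radius lets us take the centers in Theorem 1 to be admissible networks. By Assumption 4,

$$|\widetilde{\mathcal L}(\mathcal W,z)-\widetilde{\mathcal L}(\mathcal W',z)|\le M\sup_{\xi}\|o_{\mathcal W}(\xi)-o_{\mathcal W'}(\xi)\|_\infty.$$

Put $b=2M\widehat\Gamma$. The class $\{\widetilde{\mathcal L}(\mathcal W,\cdot)-\widetilde{\mathcal L}(\mathcal W^\circ,\cdot)\}$ contains zero and is bounded by $b$. Its sup-norm covering numbers satisfy $\log\mathcal N(t)\le d_{out}\Lambda b^2/t^2$ for $t\ge b/\sqrt n$.

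By symmetrization, $\mathrm{Dev}$ is at most four times the Rademacher average of this class. The truncated Dudley inequality (see Srebro et al., 2010) bounds that average, for every $a\in(0,b]$, by

$$4a+\frac{12}{\sqrt n}\int_a^b\sqrt{\log\mathcal N(t)}\,dt.$$

Choosing $a=b/\sqrt n$ gives $\mathrm{Dev}\le Cb\log n\sqrt{d_{out}\Lambda/n}$. This is Theorem 3, and Theorem 2 is a special case. ∎

## C PROOFS OF THE LOWER BOUNDS

### C.1 A Network That Merges Orthogonal Channels

Use the even activation

$$\sigma(x)=\int_0^{|x|}\min\{(y-1)_+,1\}\,dy.$$

It vanishes on $[-1,1]$, equals $|x|-3/2$ for $|x|\ge2$, and has $\mu_\sigma=\nu_\sigma=1$. There is a single label, and the loss is the prediction $f=\sigma(H_i^K)$ itself.

Set $w_1=w_K=1$. For $1<\ell<K$, let $w_\ell$ be the largest power of two not exceeding $\max\{1,\rho^{2\ell-2}\ell^{-4}\}$. Then $P_K:=\prod_\ell w_\ell$ satisfies (3), and

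$$\sum_\ell\sqrt{w_\ell}\,\rho^{1-\ell}\le a:=2+\frac{\rho}{\rho-1}.$$

Put $\tau_0=12a$ and $C_x=4\tau_0/\rho$.

Build a tree with its root at level $K$, in which each vertex at level $\ell\ge2$ has $w_\ell$ children. The tree has $P_K$ leaves, all at level $1$. Each level-$\ell$ vertex owns $w_\ell$ channels of layer $\ell$. Assign to its children $u$ distinct rows $b_u^\top$ of a Hadamard matrix of order $w_\ell$. The block of $W^{\ell-1}$ from $u$ to its parent is

$$\lambda_u\,\mathbf 1\,b_u^\top/\sqrt{w_{\ell-1}w_\ell},\qquad 0<\lambda_u\le\rho,$$

and all other blocks vanish. The normalized left vectors of these rank-one blocks are orthonormal, and so are the right vectors. Hence $\|W^{\ell-1}\|_2\le\rho$.

Suppose that a node's first preactivation is $\tau\ge0$ in one leaf channel and zero elsewhere, and that aggregation leaves its states unchanged. Because $\sigma$ is even, each hidden state is constant on one ancestor's channels and zero elsewhere. Let $\lambda_1,\dots,\lambda_{K-1}$ be the gains along the path. The preactivation norms and the output satisfy

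$$y_1=\tau,\qquad y_{\ell+1}=\lambda_\ell\sqrt{w_\ell}\,\sigma(y_\ell/\sqrt{w_\ell}),\qquad f=\sigma(\sigma(y_K)).$$

Thus $f\ge0$, and $f$ is nondecreasing in $\tau$ and in every gain.

Now suppose that $\tau\ge\tau_0$ and that all gains are at least $\rho(1-1/K)$. Since $(1-1/K)^{K-1}\ge1/e$, induction gives

$$y_\ell\ge\rho^{\ell-1}(\tau/e-3a/2)\ge\tfrac52a\rho^{\ell-1}>2\sqrt{w_\ell}.$$

Also $\sigma(y_K)>2$. Every activation along the path is therefore in its affine range, and

$$f=\tau\prod_{\ell<K}\lambda_\ell-E(\lambda),\qquad0\le E(\lambda)\le E(\rho,\dots,\rho)\le3a\rho^{K-1}.\tag{8}$$

Here $E$ is a polynomial with nonnegative coefficients. Write $\Psi(\tau)$ for the output when all gains equal $\rho$.

### C.2 Proof of Theorem 4

Set all gains to $\rho$. Let $k=\lfloor\log_2(N/(2P_K))\rfloor$, so that $k\ge\frac12\log_2N\ge2$. For each leaf $u$, create $k$ *target* nodes $(u,i)$ with zero features. For each $J\subseteq[k]$, also create a *pool* node $(u,J)$ with feature $C_xe_{(u,J)}$, where the $e_{(u,J)}$ are standard basis vectors. This uses at most $N$ nodes, and we pad with nodes of zero feature.

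The clean graph has no edges. The attacker may insert one edge between a target $(u,i)$ and a pool node $(u,J)$ with $i\in J$. Every component is regular, so $\kappa=1$. Examples are uniform on the $m=kP_K$ targets.

Given subsets $J_u\subseteq[k]$, let $W^0$ send $e_{(u,J_u)}$ to $\rho e_u$ and every other basis vector to zero. Its norm is $\rho$. A target $(u,i)$ joined to $(u,J_u)$ has first preactivation $2\tau_0e_u$. The two endpoints have equal states from then on, so its output is $\Psi(2\tau_0)$. Every other attack gives this target output zero. Its adversarial loss is therefore

$$\Psi(2\tau_0)\,\mathbf 1\{i\in J_u\},$$

and $\Psi(2\tau_0)\ge\tau_0\rho^{K-1}$ by (8).

The algorithm chooses the sets $J_u$ to select exactly the targets whose empirical frequency is below $1/m$. Its gap is $\Psi(2\tau_0)$ times the total variation distance between the empirical and uniform distributions.

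If $n<m$, the expected distance is at least the expected unseen mass $(1-1/m)^n\ge1/4$. If $n\ge m$, let $Z$ be the centered count of one target. Its variance $v$ is at least $n/(2m)\ge1/2$, and $\mathbb EZ^4\le3v^2+v\le5v^2$. Hölder's inequality gives $\mathbb E|Z|\ge\sqrt{v/5}$. The expected distance is then

$$\frac{m}{2n}\,\mathbb E|Z|\ge\sqrt{\frac{m}{40n}}.$$

The two cases prove the theorem. ∎

### C.3 Proof of Theorem 5

**The instance.** Define

$$r=\frac{\beta_1}{\sqrt{\beta_2}},\qquad\gamma=\frac1{\sqrt{1-\beta_2}\,(1-r)^2},\qquad b=\frac{1-\beta_1}{2\gamma},\qquad\delta=\frac b{32\tau_0},$$

$$p=\Big\lceil\big(Kn\rho^{2K}/(\delta C_x)\big)^2\Big\rceil,\qquad\eta=\frac1{\gamma C_x\sqrt p}.$$

For small enough $c$, the hypotheses imply $n\le\delta P_K$ and $\varepsilon_0\le p^{-1/2}$.

Take an edgeless graph with one node per leaf, and let examples be uniform on its nodes. Let $0<\varepsilon_A<1/2$. The filter of any graph with an edge has a diagonal entry at most $1/2$, so $\Delta_A$ contains only the clean graph. The adversarial loss is then a composition of maps with locally Lipschitz derivatives. It is therefore smooth on the compact set of admissible weights.

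Node $u$ has feature value $C_x/\sqrt p$ on its own block of $p$ input coordinates, and zero elsewhere. The entries of $W^0$ from this block to channel $u$ equal $\tau_u/(C_x\sqrt p)$, and all other entries vanish. The first preactivation of node $u$ is $\tau_ue_u$. The matrix $W^0$ is admissible whenever all $\tau_u\in[0,4\tau_0]$. Initialize $\tau_u=4\tau_0$ and all gains at $\rho$.

**Adam preserves this form.** Outside the blocks on the sampled leaf's path, each weight has either a zero input or a zero preactivation. Since $\sigma'(0)=0$, its gradient vanishes.

In a hidden block on the path, the input is constant across the child's channels. The derivative of $f$ with respect to the parent's activations is also constant across channels. Since $\sigma'$ is odd, the block gradient is a multiple of $\mathbf 1b_u^\top$, and the multiple has the sign of $\partial f/\partial\lambda_u$. In the sampled first-layer block, every gradient entry equals $(C_x/\sqrt p)\,\partial f/\partial\tau_u$.

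Adam acts coordinatewise, and negating a gradient history negates the update. Hence only the scalars $\tau_u$ and $\lambda_u$ change. For a given block, let $g_t$ be its scalar gradient multiple, and let $\varphi_t$ be the corresponding Adam quotient. A step lowers $\tau_u$ by $\eta C_x\sqrt p\,\varphi_t=\varphi_t/\gamma$. It lowers a gain by $\eta\sqrt{w_{\ell-1}w_\ell}\,\varphi_t$.

**The iterates remain admissible.** Since $v_t\ge(1-\beta_2)\beta_2^{t-s}g_s^2$ for $s\le t$,

$$|\varphi_t|\le(1-\beta_2)^{-1/2}\sum_{s\le t:\ g_s\ne0}r^{t-s}.\tag{9}$$

Thus $|\varphi_t|\le\gamma$. Moreover, if $s$ is the last time up to $t$ with $g_s\ne0$, then (9) gives $\sum_{j=s}^t|\varphi_j|\le\gamma$.

We show by induction over the $n$ steps that $\tau_u\in[0,4\tau_0]$ and $\lambda_u\in[\rho(1-\delta/K),\rho]$. Within these ranges all $g_t$ are nonnegative, so the scalars never increase. Each gain decreases in total by at most $n\eta\rho^{2K}\gamma\le\delta/K$.

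A nonzero first-layer gradient requires $\tau_u>1$ before that step. From the last such step onward, $\tau_u$ decreases in total by at most $1$. It therefore stays nonnegative, which completes the induction.

**The gap.** When node $u$ is first sampled, $\tau_u=4\tau_0$. By (8), its first-layer gradient entries satisfy

$$g_t\ge C_x\rho^{K-1}/(e\sqrt p)\ge p^{-1/2}\ge\varepsilon_0.$$

The corrected first moment is at least $(1-\beta_1)g_t$, and the corrected second moment is at most $g_t^2$. Hence $\varphi_t\ge(1-\beta_1)/2$, and $\tau_u$ drops by at least $b$.

By monotonicity and (8), every node has final loss at most $\Psi(4\tau_0)$. Every sampled node has final loss at most $\Psi(4\tau_0)-b\rho^{K-1}$. Each training index is drawn with probability $1-(1-1/n)^n\ge1/2$. The expected empirical risk is therefore at most

$$\Psi(4\tau_0)-\tfrac12b\rho^{K-1}.$$

At least a fraction $1-n/P_K\ge1-\delta$ of all nodes are never sampled, and these keep $\tau_u=4\tau_0$. Every path has gain product at least $(1-\delta)\rho^{K-1}$. By (8), each unsampled node has loss at least $\Psi(4\tau_0)-4\tau_0\delta\rho^{K-1}$. All losses are nonnegative and $\Psi(4\tau_0)\le4\tau_0\rho^{K-1}$. The population risk is thus at least

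$$\Psi(4\tau_0)-8\tau_0\delta\rho^{K-1}=\Psi(4\tau_0)-\tfrac14b\rho^{K-1}.$$

Subtracting gives $\mathrm{Gengap}\ge b\rho^{K-1}/4$. ∎
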